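# Testing Monotonicity from Random Examples over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor of $(\log n)^{O(n)}$, the number of uniformly distributed examples needed to test whether a function $f:\Sigma^n\to\{0,1\}$ is monotone. The tester may have two-sided error, and the distance parameter satisfies $n^{-O(1)}\le\epsilon\le n^{-1/2}$. The answer is $B^n$, where

$$B=\min\Big\{\sqrt{|\Sigma|},\ \frac1{\sqrt\epsilon},\ \frac1{\epsilon\sqrt n}\Big\}.$$

Thus, over large alphabets and up to this factor, testing is as hard as learning for $1/n\le\epsilon\le1/\sqrt n$. For smaller $\epsilon$ its complexity is $(1/\epsilon)^{n/2}$.

The main part of the work is the lower bound. It uses monotone functions that imitate independent noise on a random sample, which leaves enough freedom to turn approximate moment matching into exact matching. We also provide the matching algorithms.

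## 1 Introduction

This work concerns testers for monotonicity that cannot make queries. Let $\Sigma=\{0,\dots,|\Sigma|-1\}$, and order $\Sigma^n$ coordinatewise. A function $f:\Sigma^n\to\{0,1\}$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$. It is *$\epsilon$-far* if it disagrees with every monotone function on more than an $\epsilon$ fraction of the domain.

A tester receives examples $(x,f(x))$, where the points $x$ are uniform and independent. It must accept monotone functions and reject $\epsilon$-far ones, each with probability at least $2/3$. We denote by $\mathrm{sam}(n,\Sigma,\epsilon)$ the least number of examples that suffices. Running time is not considered.

### 1.1 Perspective

Goldreich, Goldwasser, Lehman and Ron [GGLR98, Thms. 5 and 6] studied this problem for $\Sigma=\{0,1\}$. They showed that for $\epsilon=O(n^{-3/2})$ the complexity is $\sqrt{2^n/\epsilon}$, up to a $\mathrm{poly}(n)$ factor, and noted that this is much less than the cost of learning. They also extended their query-based tester to $\Sigma^n$, and asked whether its dependence on $|\Sigma|$ is necessary. With queries it is not [DGL+99].

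For examples over a general alphabet, there are two obvious strategies. One can wait for a violating pair, which takes $O(\sqrt{|\Sigma|^n/\epsilon})$ examples by a birthday argument [FLN+02]. Or one can learn the function.

The lower-bound method of [GGLR98] hides random bits in mutually incomparable parts of the middle layers. On $\Sigma^n$ it matches the birthday bound only when $\epsilon$ is at most about $1/(|\Sigma|\sqrt n)$, the measure of one layer. For larger $\epsilon$ it can be applied to a coarser grid, and yields about the square root of the cost of learning.

We ask how far the birthday lower bound really extends, and when the advantage of testing over learning disappears.

### 1.2 The sample complexity

Throughout the paper, $\alpha\ge1$ is an arbitrary constant, $n$ is sufficiently large in terms of $\alpha$, $|\Sigma|\ge2$, and

$$n^{-\alpha}\le\epsilon\le n^{-1/2}.\tag{1}$$

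The letters $c,C$ denote positive constants that may depend on $\alpha$ and may change between occurrences. The quantity $B$ is as in the abstract.

**Theorem 1 (main result).** *Under (1),*
$$\big(B/\ln^5n\big)^n\ \le\ \mathrm{sam}(n,\Sigma,\epsilon)\ \le\ (CB\ln n)^n.$$

The theorem is informative when $B$ is more than polylogarithmic in $n$. In particular, it says nothing new about the binary alphabet. It follows from the birthday bound of [FLN+02] and the next three theorems.

**Theorem 2.** *Under (1), every tester uses at least $(B/\ln^5n)^n$ examples.*

**Theorem 3.** *Under (1), monotone functions can be learned to error $\epsilon$, and monotonicity can be tested, with $\big(C\ln n/(\epsilon\sqrt n)\big)^n$ examples.*

**Theorem 4.** *Under (1), monotonicity can be tested with $(C\ln n/\epsilon)^{n/2}$ examples.*

For instance, let $\epsilon=n^{-b}$ for a constant $b\ge1/2$, and let $|\Sigma|\ge n^b$. Then

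$$\mathrm{sam}(n,\Sigma,\epsilon)=n^{(\min\{b-1/2,\ b/2\}+o(1))\,n}.$$

The corresponding exponent for learning is $b-1/2$ (Theorem 3 and Proposition 5). Hence testing has a smaller exponent than learning if and only if $b>1$.

Theorem 1 also shows that, within (1) and up to polylogarithmic factors in $B$, the birthday bound is optimal exactly for

$$\epsilon\le 1/\max\big\{|\Sigma|,\sqrt{n|\Sigma|}\big\}.$$

When $|\Sigma|\ge n$, this is the measure of about $\sqrt n$ layers rather than one.

### 1.3 The hard functions

Consider a threshold function of a sum $\sum_iw_i(x_i)$, in which each $w_i$ is a randomly perturbed linear function. We choose two laws for the perturbations, agreeing in $\Theta(\log n)$ moments. Under the first, every $w_i$ is increasing. Under the second, the $w_i$ have many small descents.

If a little independent noise is added to the sum, the two cases look almost the same on any $O(\log n)$ points. Two difficulties remain. The noise destroys monotonicity, and "almost" is useless against $n^{\Theta(n)}$ examples.

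We handle the first by replacing the noise with a Lipschitz random field, which a sample cannot tell from independent noise. This also helps with the second. The field can imitate *every* sufficiently steep assignment of probabilities to points, and these assignments form a full-dimensional set. We use this freedom to cancel the remaining difference of moments exactly.

### 1.4 Extensions and Open Problems

**Learning and one-sided error.** The following simple bounds show that, for small $\epsilon$ and large alphabets, Theorem 4 cannot be obtained by learning or by looking for a violating pair.

**Proposition 5.** *Assume (1) and $|\Sigma|\ge1/\epsilon$.*

1. *Learning monotone functions to error $\epsilon$, with probability $2/3$, requires at least $\epsilon\lfloor1/(32\epsilon\sqrt n)\rfloor^n$ examples.*
2. *If $|\Sigma|\ge\sqrt n/\epsilon$, then a tester that always accepts monotone functions requires at least $(\sqrt n/(50\epsilon))^{n/2}$ examples.*

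**The logarithmic factors.** We do not know whether $\mathrm{sam}^{1/n}=\Theta(B)$, or whether a power of $\log n$ is inherent.

### Related Work

The closest work is by Black [Bla24]. He proved a lower bound of $\exp(\Omega(\min\{\sqrt n/\epsilon,n\}))$ on the Boolean cube, and an upper bound for product spaces that matches it up to polylogarithmic factors *in the exponent*. In the range (1) his lower bound is $2^{\Omega(n)}$. Harms and Yoshida [HY22] gave a learning bound of $\epsilon^{-2}\,O(n/\epsilon)^n$ for product spaces. Theorem 1 determines the exponent including its leading constant whenever $B=n^{\Omega(1)}$.

We use several existing ideas.

- Approximate moment matching for threshold functions was used for query lower bounds in [CST14, CDST15]. Exact moment matching is a standard tool for sample lower bounds; see [RRSS09].
- Our random orthants are a version of Talagrand's random DNF [Tal96], as used in [BB16, Bla24].
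- The Lipschitz field is built from exponential clocks, as in [BNS13, MPX13].
- Theorem 3 follows the low-frequency approach of [BT96].
- Theorem 4 combines the idea of persistence under a short upward walk [KMS18] with the estimation of quadratic functionals [BR88]. Lemma 11 is a discrete relative of the directed $L^2$ Poincaré inequality of [Fer24], and we include its proof for completeness.

### Organization

Section 3 proves Theorem 2, Section 4 proves Theorems 3 and 4, and Section 5 proves Proposition 5.

## 2 Preliminaries

We write $|x|=\sum_ix_i$. A *violating pair* is a pair $x\le x'$ with $f(x)=1$ and $f(x')=0$. A function with more than $\epsilon|\Sigma|^n$ disjoint violating pairs is $\epsilon$-far.

We use two standard facts.

- A product of finite chains can be partitioned into saturated chains that are symmetric about the middle rank [BTK51].
- For a Poisson process $\Pi$ of intensity $\nu$ and nonnegative $F$, we have $\mathbf E\sum_{a\in\Pi}F(a,\Pi\setminus\{a\})=\int\mathbf EF(a,\Pi)\,d\nu(a)$ (Mecke's formula).

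**Blocks.** Given an integer $1\le q^*\le|\Sigma|$, let $\ell=\lfloor|\Sigma|/q^*\rfloor$ and $q=\lfloor|\Sigma|/\ell\rfloor$, so that $q^*\le q\le2q^*$. Map $x\in\Sigma^n$ to

$$y(x)=(\lfloor x_i/\ell\rfloor)_{i\le n}\in Y=\{0,\dots,q\}^n.$$

For uniform $x$, the coordinates of $y(x)$ are independent. Each of the values $0,\dots,q-1$ has the same probability, which lies between $1/(q+1)$ and $1/q$. The value $q$ is less likely.

**A smooth threshold.** Let $\sigma(v)=1/(1+e^{-v})$. We need a function that resembles $\sigma$ but has much smaller high derivatives.

**Lemma 6.** *There is an increasing bijection $s:\mathbb R\to(0,1)$ with $s(0)=1/2$ such that for all $v$:*

1. *$|s^{(m)}(v)|\le(C\ln(m+2))^me^{-|v|}$ for every $m\ge1$;*
2. *$s(v)(1-s(v))\ge ce^{-|v|}$ and $(\sigma^{-1}\circ s)'(v)\ge c_0$, for an absolute constant $0<c_0\le1$.*

**Proof.** Let $r(v)=\int e^{iv\zeta-\cosh\zeta}d\zeta$, a real, even, nonzero function. Moving the contour to $\operatorname{Im}\zeta=\pm1$, and using $\cos1>1/2$, gives

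$$|r^{(m)}(v)|\le e^{-|v|}\int(|\zeta|+1)^me^{-(\cosh\zeta)/2}d\zeta\le C(C\ln(m+2))^me^{-|v|}.$$

The last step uses $(|\zeta|+1)^m\le e^{(\cosh\zeta)/4}$ for $|\zeta|\ge C\ln(m+2)$.

Let $\chi=r^2/\int r^2$, an even probability density. By Leibniz's rule, $|\chi^{(m)}(v)|\le C(C\ln(m+2))^me^{-2|v|}$. Put $s=\sigma*\chi$, so that $s^{(m)}=\sigma'*\chi^{(m-1)}$. We have

$$\tfrac14e^{-|v|-|w|}\le\sigma'(v-w)\le e^{-|v|+|w|}.$$

This gives Item 1, and also $s'(v)=\Theta(e^{-|v|})$. Integrating gives $s(1-s)=\Theta(e^{-|v|})$. Item 2 follows because $(\sigma^{-1}\circ s)'=s'/(s(1-s))$. ∎

## 3 Proof of the Main Technical Result

We may assume $B\ge\ln^5n$, since otherwise the bound of Theorem 2 is less than one. Set

$$J=\lceil\alpha\ln n\rceil,\qquad p=10J,\qquad u=J^{-2},\qquad\kappa=\frac u{2p^2},\qquad\omega=\frac{c_0\kappa}2.$$

Thus $\kappa,\omega=\Theta(J^{-4})$. Form blocks with $q^*=\lceil B^2/J^3\rceil$, and let

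$$d=\lfloor\min\{B^2,n\}\rfloor,\qquad h=\lfloor\sqrt d/5\rfloor.$$

Both $d$ and $q$ tend to infinity, and $d(q+1)\le e^{2J}$.

**Definition 1.** A *profile* is a function $P:Y\to(0,1)$. Its *independent rounding* is the random Boolean function that equals 1 at each $y$ independently with probability $P(y)$. The profile is *steep* if $\sigma^{-1}(P(y))$ increases by at least $\omega$ whenever one coordinate of $y$ increases by one.

**Two laws.** Let $\xi_j=\cos(j\pi/p)$ for $0\le j\le p$, and let $\xi^*=1+p^{-2}$. Lagrange interpolation gives coefficients $c_j$ such that $F(\xi^*)=\sum_jc_jF(\xi_j)$ for all polynomials $F$ of degree at most $p$.

The sign of $c_j$ is $(-1)^j$, which is also the value of the Chebyshev polynomial $T_p$ at $\xi_j$. Hence $\sum_j|c_j|=T_p(\xi^*)\le\cosh\sqrt2<3$.

Let $\delta$ be the signed measure with mass $1/4$ at $\xi^*$ and mass $-c_j/4$ at each $\xi_j$. It annihilates polynomials of degree at most $p$, and its total variation is at most 1.

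Let $\pi_{\rm yes}$ put mass $|c_j|/4$ at each $\xi_j$, and the remaining probability at $-1$. Then $\pi_{\rm no}=\pi_{\rm yes}+\delta$ is also a probability measure. It has mass at least $1/4$ at each of $\xi^*$ and $-1$. The two laws have the same mean $\bar\xi$.

**Threshold profiles.** Fix an integer $z$, to be chosen in Claim 2.2. Draw independent variables $\xi_{i,j}$, for $i\le d$ and $0\le j\le q$, from one of the two laws. Draw $t$ uniformly from $[-21u\sqrt d,21u\sqrt d]$. Put

$$\varphi(y)=u\Big(2+\frac1{2p^2}\Big)(|y|-z)+u\sum_{i\le d}(\xi_{i,y_i}-\bar\xi)-t.\tag{2}$$

Let $\mathcal T_{\rm yes}$ and $\mathcal T_{\rm no}$ be the resulting distributions of the profile $s\circ\varphi$.

If all $\xi_{i,j}$ lie in $[-1,1]$, then each unit step upward increases $\varphi$ by at least $\kappa$. So $\mathcal T_{\rm yes}$ is supported on steep profiles. In contrast, if $\xi_{i,j}=\xi^*$ and $\xi_{i,j+1}=-1$, then the step from $y_i=j$ to $y_i=j+1$ decreases $\varphi$ by exactly $\kappa$.

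Theorem 2 rests on two lemmas.

**Lemma 7 (exact matching).** *For every $z$ there are distributions $\mathcal P_{\rm yes}$ and $\mathcal P_{\rm no}$ on profiles with the following properties.*

1. *$\mathcal P_{\rm yes}$ is supported on steep profiles.*
2. *$\mathcal P_{\rm no}$ is a mixture in which $\mathcal T_{\rm no}$ has weight at least $1/2$.*
3. *On any set of at most $J$ points, the independent rounding of a random profile has the same distribution under $\mathcal P_{\rm yes}$ and $\mathcal P_{\rm no}$.*

**Lemma 8 (monotone rounding).** *There is a function $O:Y\times Y\to[0,\infty)$, with $\sum_{y'}O(y,y')\le(25/\omega)^n$ for each $y$, such that the following holds. For every steep profile $P$ there is a random monotone function whose restriction to any $Z\subseteq Y$ is within statistical distance*
$$4\sum_{y,y'\in Z,\ y\ne y'}O(y,y')$$
*of the independent rounding of $P$ on $Z$.*

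We first derive the theorem, and then prove the lemmas in Subsections 3.1 and 3.2.

**Proof of Theorem 2.** The *band* is the set of $y\in Y$ with $z\le|y|<z+2h$. Choose *seeds* $a\in\mathbb R^n$ by a Poisson process of intensity $h^{-n}e^{(|a|-z)/h-2}\,da$. The expected number of seeds $a\le y$ is

$$\Lambda(y)=e^{(|y|-z)/h-2},$$

which lies in $[e^{-2},1]$ on the band.

Give each seed an independent function $g_a:Y\to\{0,1\}$.

- In the *yes case*, draw a profile from $\mathcal P_{\rm yes}$ and apply Lemma 8.
- In the *no case*, draw a profile from $\mathcal P_{\rm no}$ and round it independently.

With $y=y(x)$, define $f(x)=0$ if $y$ is below the band, $f(x)=1$ if it is above the band, and

$$f(x)=\bigvee_{a\le y}g_a(y)$$

if it is in the band. In the yes case $f$ is always monotone.

**Claim 2.1.** *Let $R=B/J^{4.5}$. For $N\le R^n$, the distributions of $N$ examples in the two cases are at statistical distance at most $5\cdot2^{-n}$.*

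**Proof.** First replace the monotone roundings in the yes case by independent roundings. For each seed, apply Lemma 8 to the images of the sample points that lie in the band and above the seed. The expected number of seeds below a point of the band is at most 1, and each $y$ has probability at most $q^{-n}$. The total cost is therefore at most

$$4N^2\big(25/(\omega q)\big)^n\le4(C/J^2)^n\le4\cdot2^{-n}.$$

Now condition on the seeds and the sample points. By Item 3 of Lemma 7, the labels have the same distribution in both cases, unless some seed lies below $J+1$ sample points of the band.

For $y^0,\dots,y^J$ in the band, the expected number of seeds below all of them is at most $\min_{l\ge1}\Lambda(y^0\wedge y^l)$. Since $2|y\wedge y'|=|y|+|y'|-\|y-y'\|_1$, this is at most

$$\min_{l\ge1}e^{-\|y^0-y^l\|_1/(2h)}\le\prod_{l=1}^Je^{-\|y^0-y^l\|_1/(2hJ)}.$$

The product has expectation at most $(5hJ/q)^{Jn}$. So the exceptional event has probability at most

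$$N^{J+1}(5hJ/q)^{Jn}\le\big(R\,(5hJR/q)^J\big)^n\le(Re^{-J})^n\le2^{-n}.$$

Here we used $5hJR/q\le J^{-1/2}\le1/e$ and $R\le n^{\alpha/2}$. □

**Claim 2.2.** *For a suitable $z$, the function in the no case is $\epsilon$-far with probability at least $\epsilon$.*

**Proof.** Fix $\xi=(\xi_{i,j})$. For $i\le d$, call a pair of blocks $(2j,2j+1)$ with $2j+1<q$ a *descent* in direction $i$ if $\xi_{i,2j}=\xi^*$ and $\xi_{i,2j+1}=-1$. For $x\in\Sigma^n$, let $X_i=1$ if $x_i$ is in the lower block of a descent, $X_i=-1$ if it is in the upper block of one, and $X_i=0$ otherwise.

Shifting coordinates by $\pm\ell$ between the two blocks of a descent partitions $\Sigma^n$ into Boolean cubes. Fix a symmetric chain partition of each. If $\sum_iX_i\ge h$, then $x$ has a successor $\tau_\xi(x)$ exactly $h$ steps up its chain. The map $\tau_\xi$ is injective. It increases $|y(x)|$ by $h$ and decreases $\varphi$ by $h\kappa$.

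Now let $x$ be uniform and draw $\xi$ from $\pi_{\rm no}$. The $X_i$ are independent and symmetric, with variance at least $1/24$. By the Berry–Esseen theorem, $\sum_iX_i\ge h$ with probability at least $0.15$. By Chebyshev's inequality, each of the events

$$\Big|\sum_{i\le d}(\xi_{i,y_i}-\bar\xi)\Big|\le20\sqrt d,\qquad\big||y|-\mathbf E|y|\big|\le10q\sqrt n$$

has probability at least $0.99$.

Call $(x,\xi)$ *good* if all three events hold and $z\le|y|<z+h$. By averaging, we can choose $z$ so that $(x,\xi)$ is good with probability at least $h/(300q\sqrt n)$.

For a good pair, $\varphi(y)+t$ lies in $[-20u\sqrt d,21u\sqrt d]$. Hence, with probability $h\kappa/(42u\sqrt d)\ge c/J^2$ over $t$,

$$\varphi(y(x))\ge0\ge\varphi(y(\tau_\xi(x))).$$

In that event, independent rounding gives these two points the values 1 and 0, respectively, with probability at least $1/4$.

Say that a seed $a$ *contributes* the pair $(x,x')$ if all of the following hold:

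- its profile came from $\mathcal T_{\rm no}$, with parameters $\xi$ such that $(x,\xi)$ is good and $x'=\tau_\xi(x)$;
- $g_a(y(x))=1$ and $g_a(y(x'))=0$;
- $a\le y(x)$, and no other seed lies below $y(x')$.

Contributed pairs are violating. They are also disjoint. Indeed, $a$ is the only seed below either endpoint, $\tau_\xi$ is injective, and the two endpoints lie in different halves of the band.

By Mecke's formula and $e^{-2}\le\Lambda\le1$, the expected number of contributed pairs, divided by $|\Sigma|^n$, is at least

$$\frac{ch}{q\sqrt n\,J^2}\ge cJ\min\Big\{\frac1{B\sqrt n},\frac1{B^2}\Big\}\ge cJ\epsilon\ge2\epsilon.$$

The normalized count is at most 1, so it exceeds $\epsilon$ with probability at least $\epsilon$. □

Suppose a tester uses fewer than $(B/\ln^5n)^n$ examples. A majority of $C\ln n$ repetitions has error at most $\epsilon/4$ and uses at most $R^n$ examples. It rejects with probability at most $\epsilon/4$ in the yes case, and at least $\epsilon/2$ in the no case. As $\epsilon\ge n^{-\alpha}$, this contradicts Claim 2.1. ∎

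### 3.1 Matching the moments exactly

For a profile $P$, let $\hat P=(1,P)\in\mathbb R\times\mathbb R^Y$. The tensor $\mathbf E\,\hat P^{\otimes J}$ lists all moments of order at most $J$ of a random profile. It therefore determines the law of the independent rounding on any $J$ points.

For a symmetric tensor $W$ of order $J$, define its *cost* $\|W\|_*$ as the infimum of $\sum_l|\lambda_l|$ over all finite representations

$$W=\sum_l\lambda_l\hat P_l^{\otimes J}$$

with steep $P_l$. Claim 7.1 below implies that the cost is always finite. It is thus a norm on a finite-dimensional space, and the triangle inequality applies to integrals.

Let $\varphi_0:Y\to\mathbb R$ increase by at least $\kappa$ at each unit step, and let $P_0=s\circ\varphi_0$. By Item 2 of Lemma 6, $\sigma^{-1}\circ P_0$ increases by at least $2\omega$ at each step. By the same item, there is $\beta=c\kappa$ such that a perturbation $v$ satisfying

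$$|v(y)|\le\beta e^{-|\varphi_0(y)|}\quad\text{for all }y\tag{3}$$

changes $\sigma^{-1}\circ P_0$ by at most $\omega/2$ everywhere. So the profiles $P_0+v$ satisfying (3) form a convex set of steep profiles, which we call the *box*.

Write a vector $w\in\mathbb R\times\mathbb R^Y$ as $w=\lambda\hat P_0+(0,v)$, and put

$$\|w\|_{\varphi_0}=|\lambda|+\beta^{-1}\max_y|v(y)|e^{|\varphi_0(y)|}.$$

**Claim 7.1.** *The symmetrization of $w_1\otimes\cdots\otimes w_J$ has cost at most $(4e)^J\prod_l\|w_l\|_{\varphi_0}$.*

**Proof.** Each $w$ is a linear combination of vectors $\hat P$ with $P$ in the box, with total absolute weight at most $2\|w\|_{\varphi_0}$. For $P_1,\dots,P_J$ in the box, the polarization identity expresses the symmetrization of $\hat P_1\otimes\cdots\otimes\hat P_J$ as

$$\frac1{J!}\sum_{\emptyset\ne I\subseteq[J]}(-1)^{J-|I|}|I|^J\Big(\frac1{|I|}\sum_{l\in I}\hat P_l\Big)^{\otimes J}.$$

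The averages belong to the box, so this has cost at most $2^JJ^J/J!\le(2e)^J$. □

**Claim 7.2.** *The tensor $W=\mathbf E_{\mathcal T_{\rm no}}\hat P^{\otimes J}-\mathbf E_{\mathcal T_{\rm yes}}\hat P^{\otimes J}$ has cost $o(1)$.*

**Proof.** Let $\mathcal I$ be the set of indices $(i,j)$ of $\xi$. Expand the product measure:

$$\pi_{\rm no}^{\mathcal I}-\pi_{\rm yes}^{\mathcal I}=\sum_{\emptyset\ne S\subseteq\mathcal I}\delta^S\otimes\pi_{\rm yes}^{\mathcal I\setminus S}.$$

Fix $S$ of size $k\ge1$, the threshold $t$, and the variables outside $S$, which lie in $[-1,1]$. Let $\varphi_0$ be the function (2) with the variables in $S$ set to zero. Its increments are at least $\kappa$. As the variables in $S$ range over $[-2,2]$, we have $|\varphi-\varphi_0|\le2uk$.

By Taylor's formula with integral remainder, $\int F\,d\delta=\int F^{(p)}d\tilde\delta$ for all smooth $F$. Here $\tilde\delta$ is a signed measure on $[-2,2]$ of total variation at most $2^p/p!$. Apply this to each variable in $S$. It remains to bound the cost of the tensor obtained by differentiating $\hat P^{\otimes J}$ exactly $p$ times in each of these variables.

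By the product rule, this tensor is a sum of $J^{pk}$ terms $w_1\otimes\cdots\otimes w_J$. In each term, $w_l$ is a derivative of $\hat P$ of some order $m_l$, and $\sum_lm_l=pk$. The sum is symmetric, so we may symmetrize every term.

If $m_l\ge1$, the first coordinate of $w_l$ is zero, and its coordinate at $y$ is either zero or $u^{m_l}s^{(m_l)}(\varphi(y))$. Since $m_l\le pe^{2J}$, we have $\ln(m_l+2)\le CJ$. Lemma 6 then gives

$$\|w_l\|_{\varphi_0}\le C\beta^{-1}e^{2uk}(CuJ)^{m_l}.$$

The same bound holds when $m_l=0$, because $|s(\varphi)-s(\varphi_0)|\le Ce^{2uk}e^{-|\varphi_0|}$.

By Claim 7.1, the contribution of $S$ has cost at most

$$(C/\beta)^J\left(\frac{e^{2uJ}(2CuJ^2)^p}{p!}\right)^k\le(CJ^4)^J\,(C/J)^{10Jk},$$

where we used $uJ^2=1$ and $p=10J$. There are at most $e^{2Jk}$ sets of size $k$. Summing over $k\ge1$ gives $\|W\|_*\le(C/J)^{6J}$. □

**Proof of Lemma 7.** By Claim 7.2, we can write $W=\int\hat P^{\otimes J}d(\nu^+-\nu^-)$, where $\nu^\pm$ are nonnegative measures on steep profiles, each of mass at most 1. The entry of $W$ corresponding to the moment of order zero vanishes, so the two masses are equal, say to $m$. Let

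$$\mathcal P_{\rm yes}=\frac{\mathcal T_{\rm yes}+\nu^+}{1+m},\qquad\mathcal P_{\rm no}=\frac{\mathcal T_{\rm no}+\nu^-}{1+m}.$$

These distributions satisfy Items 1 and 2. They have the same moment tensor, which gives Item 3. ∎

### 3.2 Rounding a steep profile to a monotone function

**Proof of Lemma 8.** Let $w$ be the probability distribution on $\mathbb Z^n$ proportional to $e^{-\omega\|v\|_1/2}$. Take independent standard exponential variables $E_v$, for $v\in\mathbb Z^n$, and set

$$X(y)=\min_v\frac{E_v}{w(y-v)}.$$

Then $X(y)$ is a standard exponential variable, and the minimum is attained at $v$ with probability $w(y-v)$. A unit step in $y$ changes $\ln X(y)$ by at most $\omega/2$.

Let $X'$ be an independent copy of $X$. Define $g(y)=1$ if and only if

$$\sigma^{-1}(P(y))+\ln X(y)-\ln X'(y)>0.$$

The left side is nondecreasing in $y$ because $P$ is steep, so $g$ is monotone. Also $\Pr[g(y)=1]=P(y)$, since $\Pr[X'(y)<e^vX(y)]=\sigma(v)$.

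Put $O(y,y')=\sum_v\sqrt{w(y-v)w(y'-v)}$. Then

$$\sum_{y'}O(y,y')\le\Big(\sum_v\sqrt{w(v)}\Big)^2=\left(\frac{\coth^2(\omega/8)}{\coth(\omega/4)}\right)^n\le(25/\omega)^n.$$

Given $Z$, assign each $v$ to a point $y\in Z$ that maximizes $w(y-v)$. Let $\tilde X(y)$ be the minimum defining $X(y)$, restricted to the $v$ assigned to $y$. These variables are independent, and

$$\Pr[\tilde X(y)\ne X(y)]\le\sum_{y'\in Z\setminus\{y\}}O(y,y').$$

If each $y$ used its own independent family $(E_v)$, the vector $\tilde X$ would have the same law and would satisfy the same estimate. Hence $(X(y))_{y\in Z}$ is within statistical distance $2\sum_{y\ne y'}O(y,y')$ of independent exponentials. The same holds for $X'$, and the lemma follows. ∎

## 4 Matching Algorithms

Let $\mu$ be the probability measure on $\mathbb R$ with density $e^{-|v|}/2$, and let $\rho$ be the density of $\mu^n$. Cut $\mathbb R$ into $|\Sigma|$ intervals of equal measure, and view $f$ as a function on $\mathbb R^n$ that is constant on the resulting cells. An example over $\Sigma^n$ becomes an example under $\mu^n$ by drawing a point from its cell. In this section $x\sim\mu^n$, and norms are those of $L^2(\mu^n)$. We will use the inequality

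$$\rho(x+v)\le e^{\|v\|_1}\rho(x).$$

Let $1\le M\le n$ and $K\ge8M$. Let $\Gamma\in\mathbb R_{\ge0}^n$ have independent Gamma coordinates of shape $M/n$ and rate $K$. Let $\Gamma_j$ be a sum of $j$ independent copies of $\Gamma$. Define

$$Ag(x)=\mathbf E\,g(x+\Gamma),\qquad Hg(x)=\mathbf E\Big[g(x+\Gamma)\sqrt{\rho(x+\Gamma)/\rho(x)}\Big].$$

**Lemma 9.** *If $jM/K\le1/8$, then $\mathbf Ee^{2|\Gamma_j|}\le2$, and every $g:\mathbb R^n\to[0,1]$ satisfies*
$$|\mathbf Eg(x\pm\Gamma_j)-\mathbf Eg(x)|\le\frac{5jM}{K\sqrt n}.$$

**Proof.** The first expectation is $(1-2/K)^{-jM}\le e^{4jM/K}\le2$.

Let $\theta=jM/(nK)$. In each coordinate, the density of the shifted point relative to $\mu$ lies between $e^{-\theta}$ and $e^{2\theta}$, hence within $3\theta$ of 1. The $\chi^2$-divergence of the product from $\mu^n$ is therefore at most $(1+9\theta^2)^n-1\le18n\theta^2$. Apply Cauchy–Schwarz. ∎

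**Lemma 10.** *There is an operator $H'$ of norm at most 1 and Hilbert–Schmidt norm at most $(CK)^{n/2}$ such that $\|Hg-H'g\|\le2e^{-M}$ for all $g:\mathbb R^n\to[0,1]$.*

**Proof.** Under the isometry $g\mapsto g\sqrt\rho$ onto $L^2(dx)$, the operator $H$ is a convolution. Its Fourier multiplier has absolute value $\prod_i(1+\zeta_i^2/K^2)^{-M/(2n)}$. This is at most $e^{-M}$ outside the symmetric set

$$\Omega=\Big\{\zeta:\ \prod_i(1+\zeta_i^2/K^2)\le e^{2n}\Big\}.$$

Integrating $\prod_i(1+\zeta_i^2/K^2)^{-1}$ shows that $\Omega$ has volume at most $(e^2\pi K)^n$.

The ball $U=\{\|x\|_1\le6n\}$ has volume at most $(12e)^n$. Its complement has probability at most $2^ne^{-3n}\le e^{-2M}$.

Let $H'$ first restrict to $U$ and then apply the multiplier restricted to $\Omega$. Each restriction causes error at most $e^{-M}$. By Plancherel's theorem, the squared Hilbert–Schmidt norm is at most $\mathrm{vol}(U)\,\mathrm{vol}(\Omega)/(2\pi)^n$. ∎

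### 4.1 Testing by learning

**Proof of Theorem 3.** Take $M=\ln(80/\epsilon)$ and $K=200M/(\epsilon\sqrt n)$. Let $w=H1$, which satisfies $w\ge\mathbf Ee^{-|\Gamma|/2}\ge1/2$ everywhere.

For monotone $f$, the inequality $\sqrt v\le(1+v)/2$ and a change of variables give

$$\mathbf E|Hf-wf|\le\tfrac12\mathbf E\Big[\big(f(x+\Gamma)-f(x)\big)\Big(1+\frac{\rho(x+\Gamma)}{\rho(x)}\Big)\Big]=\tfrac12\big(\mathbf Ef(x+\Gamma)-\mathbf Ef(x-\Gamma)\big).$$

By Lemma 9 this is at most $\epsilon/40$. So, by Lemma 10, any monotone $f$ and $g$ satisfy

$$\Pr[f\ne g]\le2\,\mathbf E|wf-wg|\le2\|H'f-H'g\|+\epsilon/5.$$

Let $\mathcal F$ be a maximal family of monotone functions at pairwise distances greater than $\epsilon/3$. Their images under $H'$ are $\epsilon/15$-separated. At most $D=(CK)^n(60/\epsilon)^2$ singular values of $H'$ exceed $\epsilon/60$. Projecting onto the corresponding left singular vectors gives $\epsilon/20$-separated points in a unit ball of dimension at most $D$. Hence $\ln|\mathcal F|\le D\ln(1+40/\epsilon)$.

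By Hoeffding's inequality, $CD\ln(1/\epsilon)/\epsilon^2\le(CK)^n$ examples suffice to estimate the distance from the input to every member of $\mathcal F$ within $\epsilon/3$, with probability $2/3$. The learner outputs the member with the smallest estimate. The tester accepts if and only if that estimate is at most $2\epsilon/3$. ∎

### 4.2 Estimating violations without seeing them

For $1\le i\le n$, let $x^{(i)}$ be obtained from $x$ by resampling its $i$-th coordinate, and let $x^{(0)}=x$. Define

$$v_i=\Pr\big[x\le x^{(i)},\ f(x)=1,\ f(x^{(i)}+\Gamma)=0\big],\qquad v=\max_{0\le i\le n}v_i.$$

If $f$ is monotone, then $v=0$. We show that $v$ is noticeable when $f$ is far. The shift by $\Gamma$ then lets us detect this through Lemma 10.

**Lemma 11.** *Let $F,G_1,\dots,G_n:\Sigma^n\to\mathbb R$, where $G_i$ is nondecreasing in direction $i$. Then some monotone real function $G$ satisfies $\|F-G\|^2\le\sum_i\|F-G_i\|^2$.*

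**Proof.** Let $\Pi_i$ be the projection onto the convex cone of functions that are nondecreasing in direction $i$. It acts on each line by isotonic regression: its value at position $j$ is $\max_{a\le j}\min_{b\ge j}$ of the average over $[a,b]$. It thus preserves pointwise inequalities between lines, and hence preserves monotonicity in the other directions.

Put $F_0=F$ and $F_i=\Pi_iF_{i-1}$, so that $F_n$ is monotone. With $\Delta=F_i-F_{i-1}$, the projection inequality gives $\langle\Delta,F_i-G_i\rangle\le0$. Therefore

$$\|F_i-F\|^2-\|F_{i-1}-F\|^2=2\langle\Delta,F_i-F\rangle-\|\Delta\|^2\le2\langle\Delta,G_i-F\rangle-\|\Delta\|^2\le\|G_i-F\|^2.$$

Sum over $i$. ∎

**Lemma 12.** *If $K=1000M/\epsilon$ and $f$ is $\epsilon$-far, then $v\ge(\epsilon/(200n))^2$.*

**Proof.** Let $k=\lceil\sqrt n\rceil$. By (1), Lemma 9 applies for all $j\le k$.

Shifting both $x$ and $x^{(i)}$ by an independent $\Gamma_j$ multiplies the joint density of their coordinates by at most $\mathbf Ee^{2|\Gamma_j|}\le2$. So, for $0\le j\le k$,

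$$\Pr\big[x\le x^{(i)},\ f(x+\Gamma_j)=1,\ f(x^{(i)}+\Gamma_j+\Gamma)=0\big]\le2v.\tag{4}$$

Taking $i=0$ and a union bound over the steps gives $\Pr[f(x)>f(x+\Gamma_j)]\le2kv$. With Lemma 9, we get

$$\mathbf E|A^jf-f|=\Pr[f(x)\ne f(x+\Gamma_j)]\le\gamma,\qquad\text{where }\gamma=\epsilon/100+4kv.$$

Define

$$F=\frac1k\sum_{j=1}^kA^jf,\qquad F^-=\frac1k\sum_{j=0}^{k-1}A^jf.$$

Then $\|F-f\|^2\le\gamma$. Since $F-F^-=(A^kf-f)/k$, we also have $\|F-F^-\|^2\le\gamma/n$. By (4), for every $i\ge1$,

$$\mathbf E\big[(F^-(x)-F(x^{(i)}))_+\,\mathbf 1_{x\le x^{(i)}}\big]\le2v.\tag{5}$$

Fix a line in direction $i$ and a level $\theta\in(0,1)$. By continuity, there is a least $t_\theta\in[-\infty,\infty]$ such that

$$\mu\{t<t_\theta:F^-(t)>\theta\}=\mu\{t\ge t_\theta:F(t)\le\theta\}.$$

Call this common value $m_\theta$. The average of $m_\theta^2$ over lines and levels is at most the left side of (5).

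On each line put $G_i(t)=\int_0^1\mathbf 1_{t\ge t_\theta}\,d\theta$, which is nondecreasing. The function $e_i=(F^--G_i)_++(G_i-F)_+$ takes values in $[0,1]$, and

$$\mathbf Ee_i\le2\,\mathbf Em_\theta\le2\sqrt{2v}\le3\sqrt v.$$

As $|F-G_i|\le|F-F^-|+e_i$, we conclude that $\|F-G_i\|^2\le2\gamma/n+6\sqrt v$.

Now average $F$ and the $G_i$ over the cells. This fixes $f$, does not increase distances, and preserves monotonicity in each direction. By Lemma 11, there is a monotone $G$ on $\Sigma^n$ with

$$\|f-G\|^2\le2\gamma+2(2\gamma+6n\sqrt v).$$

Rounding $G$ at $1/2$ gives a monotone Boolean function at distance at most $4\|f-G\|^2$ from $f$. Hence

$$\epsilon\le24\gamma+48n\sqrt v\le0.24\,\epsilon+144n\sqrt v,$$

and the lemma follows. ∎

Set

$$\eta=\frac{(\epsilon/(200n))^4}{12(n+1)},\qquad M=\ln\frac1\eta\le C\ln n,\qquad K=\frac{1000M}\epsilon.$$

Define the operator $L$ by

$$Lg(x)=\frac1{n+1}\sum_{i=0}^n\mathbf E\big[g(x^{(i)})\mathbf 1_{x\le x^{(i)}}\mid x\big].$$

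It has norm at most 1. So $LH'$ has norm at most 1, and has an integral kernel $Q$ with respect to $\mu^n$ satisfying $\|Q\|_2\le(CK)^{n/2}$.

**Algorithm 1.** Let $N=\lceil12/\eta^2+3\|Q\|_2/\eta\rceil$.

1. Obtain examples at $2N$ points $x_1,\dots,x_N,x'_1,\dots,x'_N$, distributed according to $\mu^n$.
2. Compute $Z=N^{-2}\sum_{a,b}f(x_a)\,Q(x_a,x'_b)\,(1-f(x'_b))$.
3. Accept if and only if $Z<3\eta$.

**Proof of Theorem 4.** Let $V=\langle f,LH(1-f)\rangle$. If $f$ is monotone, then $V=0$.

Suppose $f$ is $\epsilon$-far, and let $\mathcal E$ be the event defining the largest $v_i$. By Cauchy–Schwarz and Lemmas 9 and 12,

$$(n+1)V\ge\mathbf E\big[\mathbf 1_{\mathcal E}e^{-|\Gamma|/2}\big]\ge\frac{v^2}{\mathbf Ee^{|\Gamma|/2}}\ge\frac{v^2}2\ge6(n+1)\eta.$$

By Lemma 10, $\mathbf EZ=\langle f,LH'(1-f)\rangle$ is within $2\eta$ of $V$. It is therefore at most $2\eta$ for monotone $f$ and at least $4\eta$ for $\epsilon$-far $f$.

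Two summands of $Z$ with no common point are independent. Two with exactly one common point have covariance at most 1, since $LH'$ and its adjoint have norm at most 1. Thus

$$\mathrm{Var}\,Z\le\frac2N+\frac{\|Q\|_2^2}{N^2}<\frac{\eta^2}3.$$

Chebyshev's inequality shows that the algorithm is a tester. Finally, $2N\le(C\ln n/\epsilon)^{n/2}$. ∎

## 5 Proof of Proposition 5

**Item 1.** This is the middle-layer argument noted in [GGLR98], applied to blocks. Let $q^*=\lfloor1/(32\epsilon\sqrt n)\rfloor$, which we may assume is positive. By Chebyshev's inequality, some layer $\{|y|=z\}$ has probability at least $1/(4q\sqrt n)\ge4\epsilon$.

Label the points of this layer by independent fair bits, with 0 below the layer and 1 above it. The result is monotone. Any $\epsilon q^n$ examples reveal points of total probability at most $\epsilon$. By symmetry, with probability at least $1/2$ the hypothesis is wrong on at least half of the remaining measure of the layer. Its error then exceeds $\epsilon$.

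**Item 2.** Let $m=n(|\Sigma|-1)/2$ and $w=\lceil4\epsilon|\Sigma|\sqrt n\rceil\ge n$. Start from the function $\mathbf 1_{|x|>m}$, and flip its values where $0<\big||x|-m\big|\le w$.

By Chebyshev's inequality and symmetry, the layers with $m-|\Sigma|\sqrt n\le|x|<m$ have probability at least $0.4$. Layer sizes increase towards the middle, so the highest $w$ of these layers have probability greater than $\epsilon$. A symmetric chain partition matches their points to points in the mirror-image layers, and all these pairs are violating. So the function is $\epsilon$-far.

Every violating pair is at $\ell_1$-distance at most $2w$. An ordered pair of examples is therefore violating with probability at most

$$\binom{2w+n}n|\Sigma|^{-n}\le\Big(\frac{41\epsilon}{\sqrt n}\Big)^n.$$

A sample without a violating pair is consistent with a monotone function, and so must be accepted. A tester with $N$ examples thus needs $N^2(41\epsilon/\sqrt n)^n\ge2/3$. ∎
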